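# How Much Must a Learner Remember in Non-Stationary Linear Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the optimal dynamic regret in episodic non-stationary linear Markov decision processes (MDPs) depends on the learner's memory. Let $K$ be the number of episodes, and let $\Delta_r$ and $\Delta_P$ be the variation of the deterministic rewards and of the transition kernels. We give a forgetting algorithm, OPT-NEST, that stores no transitions and keeps $\widetilde O(d^3H^2)$ bits, where $d$ is the feature dimension and $H$ the horizon. Up to factors polynomial in $d$, $H$ and $\log K$, its regret is $\sqrt K+\sqrt{\Delta_rK}+\Delta_P^{1/3}K^{2/3}$, and each term is necessary. The best previous rate is $\sqrt K+(\Delta_r+\Delta_P)^{1/3}K^{2/3}$, with memory polynomial in $K$. When the reward function is announced before each episode, memory does matter: for learners with $M$ bits, the term $\sqrt{\Delta_rK}$ in the minimax regret becomes $\min\{\sqrt{\Delta_rK},K/\sqrt M\}$.

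## 1 Introduction

An agent in a changing environment must decide what to keep from its past. In a tabular MDP this is mainly a statistical question, because transition counts summarize the data. Linear MDPs (Jin et al., 2020) have no obvious summary. Their value functions have few parameters, but their kernels are built from arbitrary measures on a large state space.

Touati and Vincent (2020) studied linear MDPs whose rewards and kernels drift. Their algorithm, OPT-WLSVI, discounts old data and has dynamic regret of order $\Delta^{1/4}K^{3/4}$, where $\Delta=\Delta_r+\Delta_P$. Wei and Luo (2021) improved this to $\Delta^{1/3}K^{2/3}$ by change detection. Both methods store past successor states and revisit them in every episode, so they use up to linear memory and quadratic time in $K$. Both also discard what they know about the dynamics when only the rewards have moved.

We ask what regret is achievable with $M$ bits of memory. Once $M$ exceeds a threshold polylogarithmic in $K$, the answer is as follows, up to factors polynomial in $d$, $H$, the number of actions and $\log K$:

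$$
\begin{aligned}
\text{hidden rewards:}\quad&\sqrt K+\Delta_P^{1/3}K^{2/3}+\sqrt{\Delta_rK},\\
\text{announced rewards:}\quad&\sqrt K+\Delta_P^{1/3}K^{2/3}+\min\{\sqrt{\Delta_rK},\ K/\sqrt M\}.
\end{aligned}\tag{1}
$$

The first line is the model of Touati and Vincent. There, storing experience is unnecessary, and reward drift is cheaper than the known bounds suggest. With fixed kernels and $\Delta_r=1$, the earlier rates $K^{3/4}$ and $K^{2/3}$ improve to $\sqrt K$.

With unlimited memory, the natural route to this rate is to forget rewards quickly and transitions slowly. The difficulty is to keep knowledge of the dynamics without keeping transitions, while the value function is repeatedly relearned. The second line of (1) shows that no small, accurate model of the dynamics is available for this purpose. With announced rewards, additional memory is useless until it reaches $K/\Delta_r$, and beyond that point a replay buffer is an optimal way to use it.

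## 2 Problem Statement

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. We fix $K\ge2$ and $\delta\in(0,1)$, and set $\iota=\log(8dHK/\delta)$. The letter $C$ denotes absolute constants. The symbols $\lesssim$ and $\widetilde O$ hide factors polynomial in $\iota$.

### 2.2 Non-Stationary Linear MDPs and Dynamic Regret

Episode $t\in[K]$ takes place in an MDP with state space $\mathcal S$, finite action set $\mathcal A$, kernels $P_{t,h}$ and deterministic rewards $r_{t,h}(s,a)\in[0,1]$, for $h\in[H]$. The sequence of MDPs is fixed in advance. The initial state $s_{t,1}$ may be chosen by an adversary who sees the whole past.

We write $[P_{t,h}f](s,a)$ for the mean of $f$ at the next state. The value functions of episode $t$ are $Q^\pi_{t,h},V^\pi_{t,h},Q^\star_{t,h},V^\star_{t,h}$, and they vanish at step $H+1$. If the learner plays $\pi_t$ in episode $t$, its dynamic regret is

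$$\mathrm{Regret}(K)=\sum_{t=1}^K\big(V^\star_{t,1}-V^{\pi_t}_{t,1}\big)(s_{t,1}).$$

**Assumption 1.** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$,
$$r_{t,h}(s,a)=\phi(s,a)^\top\theta_{t,h},\qquad P_{t,h}(\cdot\mid s,a)=\phi(s,a)^\top\mu_{t,h}(\cdot).$$
Moreover $\|\theta_{t,h}\|\le\sqrt d$, and $\|\int f\,d\mu_{t,h}\|\le\sqrt d$ whenever $|f|\le1$.

**Definition 1 (Variation budgets).** For an interval $\mathcal I$ of episodes, let
$$\Delta_{r,h}(\mathcal I)=\sum_{t,t+1\in\mathcal I}\|r_{t,h}-r_{t+1,h}\|_\infty,\qquad \Delta_{P,h}(\mathcal I)=\sum_{t,t+1\in\mathcal I}\ \sup_{|f|\le1}\|P_{t,h}f-P_{t+1,h}f\|_\infty .$$
The budgets $\Delta_r\le HK$ and $\Delta_P\le2HK$ are upper bounds on $\sum_h\Delta_{r,h}([K])$ and $\sum_h\Delta_{P,h}([K])$.

These sums are at most the Euclidean budgets of Touati and Vincent, provided their distance between measures is read as $\sup_{|f|\le1}\|\int f\,d(\mu-\mu')\|$. Such a reading is needed, because a difference of total masses is zero for probability measures.

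### 2.3 Feedback and Memory

With **hidden rewards**, the learner observes only its own trajectory and the rewards along it. With **announced rewards**, it also receives $\theta_{t,1},\dots,\theta_{t,H}$ at the start of episode $t$.

An **$M$-bit learner** carries a string in $\{0,1\}^M$ from one episode to the next. It knows $\phi$, $K$, the budgets and the index $t$, and it may randomize. Its computation within an episode is unrestricted.

## 3 The Proposed Algorithm

Least-squares value iteration stores transitions because its regression target changes in every episode. A regression with a fixed target needs only running sums. OPT-NEST (OPTimism with NESTed forgetting) therefore writes its target as a sum of $O(\log K)$ functions, each of which changes rarely. It has two components.

**Layered regression.** Let $\varepsilon$ be the largest power of two not exceeding $(dHK)^{-2}$. A regression has a parameter $\beta\ge0$ and layers $m=1,2,4,\dots,\bar m$, where $\bar m\le2K$. It first rounds every feature vector, query and label toward zero, coordinatewise, to multiples of $\varepsilon$.

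Layer $m$ keeps a triple $(\Lambda_m,b_m,Z_m)$, initially $(\varepsilon^2\mathrm{Id},0,0)$. It *knows* $x$ if $\|x\|^2_{\Lambda_m^{-1}}\le1/m$. A sample $(x,y)$ is *admitted* by every layer that does not know $x$. Such a layer updates

$$\Lambda_m\leftarrow\Lambda_m+c\,xx^\top,\qquad b_m\leftarrow b_m+c\,xy,\qquad Z_m\leftarrow Z_m+y^2,$$

where $c<1$ is the largest power of two with $c\|x\|^2_{\Lambda_m^{-1}}\le1/m$. A query $x$ is answered by the largest layer that knows it, with

$$\text{prediction }\ x^\top\Lambda_m^{-1}b_m\qquad\text{and width }\ \beta\big(H+\sqrt{Z_m}\big)/m .$$

If no layer knows $x$, the prediction is $0$ and the width is $H$.

**Envelopes.** Fix integer windows $W_r\ge 1$ and $W_P=2^LW_r\le K$, with $L\ge1$. Level $i\in\{0,\dots,L\}$ cuts the episodes into consecutive blocks of length $W_i=2^{-i}W_P$, the last one possibly shorter.

For each step $h$, level $i$ keeps an *envelope* $U^i_h:\mathcal S\to[0,H]$. This is the pointwise minimum of the constant $H$ and of some value estimates $V_{\tau,h+1}$ from the current block, called *snapshots*. The envelope is in *stage* $j$ when it holds at least $jN_i$ and fewer than $(j+1)N_i$ snapshots.

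Let $U^i_{t,h}$ be the envelope used in episode $t$. Set $U^{-1}_{t,h}=0$ and
$$D^i_{t,h}=U^i_{t,h}-U^{i-1}_{t,h},\qquad\text{so that}\qquad\sum_{i=0}^LD^i_{t,h}=U^L_{t,h}.$$
A regression $R^i_h$ estimates $P_{t,h}D^i_{t,h}$, and a regression $R^{\rm rew}_h$ estimates $r_{t,h}$.

> **Algorithm 1 (OPT-NEST).** In episode $t=1,\dots,K$:
>
> 1. For every level $i$ whose block starts now, and every $h$, delete the snapshots of $U^i_h$ and empty $R^i_h$. If $i=L$, also empty $R^{\rm rew}_h$.
> 2. Let $Q_{t,h}(s,a)$ be the sum of the predictions and widths of $R^{\rm rew}_h,R^0_h,\dots,R^L_h$ at $\phi(s,a)$. Let $V_{t,h}(s)$ be $\max_aQ_{t,h}(s,a)$ clipped to $[0,H]$, and let $V_{t,H+1}=0$.
> 3. Play the greedy policy $\pi_t$ for $Q_t$. Write $\phi_{t,h}=\phi(s_{t,h},a_{t,h})$.
> 4. For all $h$ and $i$, give $R^i_h$ the sample $(\phi_{t,h},D^i_{t,h}(s_{t,h+1}))$. Give $R^{\rm rew}_h$ the feature $\phi_{t,h}$ with the observed reward.
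> 5. For all $h$ and $i$, let $j$ be the stage of $U^i_h$. If $j\le\lceil\log_2K\rceil$, then with probability
> $$\frac{(U^i_{t,h}-V_{t,h+1})_+(s_{t,h+1})}{2^jH}$$
> add the snapshot $V_{t,h+1}$ to $U^i_h$, and empty $R^i_h$ and (if $i<L$) $R^{i+1}_h$.

Between two emptyings, each $R^i_h$ sees a single target function.

We use $\bar m=2^{\lceil\log_2K\rceil}$, with $\beta=400\iota$ for $R^i_h$ and $\beta=0$ for $R^{\rm rew}_h$. The stage lengths are $N_i=\lceil1200\,d\iota/\eta_i\rceil$, where $\eta_L=1/H$ and $\eta_i=1$ for $i<L$.

**Computational complexity.** Every weight $c$ is a power of two larger than $\varepsilon^2/(4K)$. Each stored number therefore has an exact $O(\iota)$-bit representation, and a regression takes $O(d^2\iota^2)$ bits.

A snapshot is a copy of the $L+2$ regressions that defined $V_{t,h+1}$ in line 2. Their targets are not needed to evaluate it, so snapshots do not contain earlier snapshots. Each step holds $\widetilde O(dH)$ of them. The total memory is thus always $\widetilde O(d^3H^2)$ bits. Each step costs $\widetilde O(d^3H(d+|\mathcal A|))$ arithmetic operations, even if every matrix is inverted afresh.

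## 4 Two-Step Linear MDPs

Before analyzing the algorithm we establish the lower bounds. All of them already hold for $H=2$.

**Theorem 1 (Memory lower bound).** Let $1\le\Delta_r\le K$ and $1\le M\le K$. There is a feature map with $H=2$, $|\mathcal A|=2$ and $d\le\log_2K+10$ such that every $M$-bit learner, even with announced rewards, has expected regret
$$\Omega\left(\frac{K}{\log^2K\,\sqrt{M+K/\Delta_r}}\right)$$
on some instance with a fixed initial state, a fixed kernel and reward variation at most $\Delta_r$.

The kernel hides a Boolean function, and each reward asks for one of its Fourier coefficients. The use of absolute values of linear forms to read Fourier information comes from the subspace sketch lower bounds of Li, Wang and Woodruff (2020).

**Proof.** Let $T=\lceil K/\Delta_r\rceil$, let $n$ be the least integer with $2^n\ge32(M+T)$, and put $q=n+2$ and $d=n+3$. Since $M+T\le2K$, we have $d\le\log_2K+10$.

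*The instance.* The actions are $\pm1$. The states are the initial state $s_0$ and the triples
$$(y,b,k)\in\{0,1\}^n\times\{0,1\}^2\times\{0,\dots,2q-1\}.$$
Let $\nu$ be the uniform distribution on the triples. Given $f:\{0,1\}^n\to\{\pm1\}$, put $\sigma(y,b,k)=f(y)(-1)^{b_1+b_2+k}$. Action $a$ at $s_0$ leads to the distribution $(1+a\sigma)\nu$. Every other state leads to $\nu$.

The reward at step 1 is zero. A *task* is a vector $u\in\{0,1\}^n$. Its reward at step 2 is $1/2$ at $s_0$, and otherwise
$$r((y,b,k),a)=\frac12+\frac{a(z-k)}{4q}\in[0,1],\qquad z=u^\top y+b_1+b_2 .$$
Assumption 1 holds with
$$\phi(s_0,a)=\frac{(1,a,0,0)}{\sqrt d},\qquad \phi((y,b,k),a)=\frac1{\sqrt d}\Big(1,\,0,\,ay,\,\frac{a(b_1+b_2-k)}{2q}\Big),$$
$$\theta=\sqrt d\,\Big(\frac12,\,0,\,\frac u{4q},\,\frac12\Big),\qquad\mu=\sqrt d\,(\nu,\sigma\nu,0,0).$$
The norm condition on $\mu$ holds because $\nu\pm\sigma\nu$ are probability measures.

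*The action gap.* For an integer $z\in[0,q]$, pairing consecutive terms gives
$$\sum_{k=0}^{2q-1}(-1)^k|z-k|=2\lceil z/2\rceil-q=z-q+\frac{1-(-1)^z}2 .$$
Multiply by $(-1)^{b_1+b_2}$ and average over $b$. The part that is affine in $z$ vanishes, and $-\frac12(-1)^{u^\top y}$ remains. Since $V^\star_2=\frac12+|z-k|/(4q)$, we obtain
$$Q^\star_1(s_0,a)=c_u-\frac{a\hat f(u)}{16q^2},\qquad \hat f(u)=2^{-n}\sum_yf(y)(-1)^{u^\top y},$$
where $c_u$ does not depend on $a$. An episode with first action $a$ therefore has regret at least $(|\hat f(u)|+a\hat f(u))/(16q^2)$.

*The learner's information.* Draw $f$ uniformly, and draw an independent uniform task every $T$ episodes. There are at most $\Delta_r$ changes, each of size at most one. The second and fourth moments of a sum of random signs give $\mathbb E|\hat f(u)|\ge2^{-n/2}/\sqrt3$.

Fix an episode and let $u$ be its task. The $y$-component of the second state is uniform under both actions, so we may draw all these components $y_\tau$ in advance. Let $\omega$ collect them, the earlier tasks, and all other random seeds of the learner and the environment. Then $\omega$ is independent of $(f,u)$.

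Let $J$ consist of $\omega$, the memory at the start of the current task, and the bits $f(y_\tau)$ for the episodes $\tau$ of this task. The first action $a$ is a function of $(J,u)$, and $u$ is independent of $(f,J)$. Given $\omega$, the variable $J$ takes at most $2^{M+T}$ values.

Put $g(y)=\mathbb E[f(y)\mid J]$. Pinsker's inequality and the independence of the entries of $f$ give
$$\sum_y\mathbb E\,g(y)^2\le2\sum_yI(f(y);J)\le2I(f;J)\le2(M+T).$$
By Cauchy–Schwarz and Parseval's identity,
$$|\mathbb E[a\hat f(u)]|\le\mathbb E|\hat g(u)|\le2^{-n}\sqrt{2(M+T)}\le2^{-n/2}/4 .$$
Every episode thus has expected regret at least $2^{-n/2}/(64q^2)$. Finally, $2^n<64(M+2K/\Delta_r)$ and $q=O(\log K)$. ∎

The remaining terms of (1) are necessary even with unlimited memory. Appendix A gives the proof.

**Proposition 1.** Let $\Delta_r,\Delta_P\in[0,K]$. Over instances with $H\le2$, two actions and at most three states, every learner has worst-case expected regret $\Omega(\sqrt K+\Delta_P^{1/3}K^{2/3})$ in both feedback models. With hidden rewards, it also has worst-case expected regret $\Omega(\sqrt{\Delta_rK})$.

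## 5 Theoretical Guarantee of OPT-NEST

**Theorem 2 (Regret bound).** Under Assumption 1 and with hidden rewards, with probability at least $1-\delta$, OPT-NEST satisfies
$$\mathrm{Regret}(K)\lesssim\underbrace{\frac{d^3H^4K}{W_r}+\sqrt d\,W_r\Delta_r}_{\text{reward window}}+\underbrace{\frac{d^{3/2}H^2K}{\sqrt{W_P}}+\sqrt d\,HW_P\Delta_P}_{\text{transition window}} .$$

The algorithm erases its reward estimates and its working target every $W_r$ episodes. An ordinary restart would cost $\sqrt{W_r}$ each time. The first term shows that here the cost does not grow with $W_r$.

**Corollary 1.** Choose $W_P$ within a constant factor of $\min\{K,(dHK/\Delta_P)^{2/3}\}$, and $W_r$ within a constant factor of $\min\{W_P/2,\ d^{5/4}H^2\sqrt{K/\Delta_r}\}$. With probability at least $1-\delta$,
$$\mathrm{Regret}(K)\lesssim d^{3/2}H^2\sqrt K+d^{7/4}H^2\sqrt{\Delta_rK}+d^{7/6}H^{5/3}\Delta_P^{1/3}K^{2/3}+d^3H^4\big(1+\Delta_P^{2/3}K^{1/3}\big).$$

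This follows by substitution. Since $\Delta_P\le2HK$, the last term is dominated by the others up to a polynomial in $d$ and $H$.

With announced rewards, more memory can be put to use.

**Proposition 2 (Replay).** Suppose that rewards are announced and $\Delta_P\le K$. For every power of two $\bar m\le K$ there is a learner with $\widetilde O(d^2H|\mathcal A|\bar m)$ bits that, for any $\Delta_r$, satisfies with probability at least $1-\delta$
$$\mathrm{Regret}(K)\lesssim d^3H^2\big(\sqrt K+\Delta_P^{1/3}K^{2/3}+K/\sqrt{\bar m}\big).$$

**Theorem 3 (Minimax regret with bounded memory).** Let $d\ge\log_2K+10$, $H\ge2$, $|\mathcal A|\ge2$ and $\Delta_r,\Delta_P\in[0,K]$. There is a threshold $M_0=\widetilde O(d^3H^2+d^2H|\mathcal A|)$ with the following property. For all $M\ge M_0$, the minimax expected regret of $M$-bit learners, for the worst feature map, is given by (1) up to factors polynomial in $d$, $H$, $|\mathcal A|$ and $\log K$.

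**Proof.** For the upper bounds, take $\delta=1/(HK)$. Corollary 1 applies to both feedback models. With announced rewards we may instead use Proposition 2 with the largest $\bar m$ that fits in memory.

The lower bounds are Proposition 1 and Theorem 1, padded with zero coordinates, duplicate actions and steps of zero reward. Theorem 1 excludes the cases $M>K$ and $\Delta_r<1$. In both, the minimum in (1) is at most $\sqrt K$. ∎

| Algorithm | Dynamic regret | Memory |
|---|---|---|
| Touati and Vincent (2020) | $\sqrt K+\Delta^{1/4}K^{3/4}$ | $K$ |
| Wei and Luo (2021), unknown budgets | $\sqrt K+\Delta^{1/3}K^{2/3}$ | up to $K$ |
| Corollary 1 | $\sqrt K+\sqrt{\Delta_rK}+\Delta_P^{1/3}K^{2/3}$ | $1$ |
| Corollary 2, unknown budgets | $\sqrt K+\Delta^{1/3}K^{2/3}$ | $1$ |

*Table 1. Guarantees with hidden rewards, where $\Delta=\Delta_r+\Delta_P$. Factors polynomial in $d$, $H$, $|\mathcal A|$ and $\log K$ are omitted.*

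**Noisy rewards.** Suppose that the learner observes only unbiased $[0,1]$-valued samples of the rewards. We then use $\beta=400\iota$ in $R^{\rm rew}_h$ as well. By Lemma 2(c) below, this adds $\widetilde O(dHK/\sqrt{W_r})$ to Theorem 2. Taking $W_r=W_P/2$ and tuning $W_P$ gives the rate $\sqrt K+\Delta^{1/3}K^{2/3}$ with the same memory. With reward noise this rate is already optimal for bandits (Besbes et al., 2014).

### 5.1 Unknown Variation Budget

A one-level version of OPT-NEST can serve as the base algorithm of the MASTER reduction of Wei and Luo (2021).

**Corollary 2.** Suppose that all episodes start in the same state. There is an algorithm that knows neither budget, stores $\widetilde O(d^3H^2)$ numbers, and satisfies with high probability
$$\mathrm{Regret}(K)\lesssim d^{3/2}H^{5/2}\sqrt K+d^{7/6}H^2(\Delta_r+\Delta_P)^{1/3}K^{2/3}.$$

## 6 Technical Highlights

The coarse envelopes $U^0,\dots,U^{L-1}$ cancel in the sum $\sum_iD^i$. They act only as control variates, so outdated rewards inside them affect the variance of the estimates but not their bias.

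Over a block of length $W_i$ the optimal values move by about $W_i\Delta_r/K$, and this is roughly the size of $D^i$. Estimating its mean costs about $W_i\sqrt{\Delta_r/K}$ per block. Every level therefore costs about $\sqrt{\Delta_rK}$ in total.

To make this work, an envelope must stay close to the current value estimate while holding few snapshots. The reason it can is geometric.

**Lemma 1 (Decreasing linear functions).** Let $X\subset\mathbb R^d$ be bounded. Let $f_0,\dots,f_n$ be linear functions with $b\ge f_0\ge\dots\ge f_n\ge a>0$ on $X$. For any $x_1,\dots,x_n\in X$,
$$\prod_{j=1}^n\frac{f_{j-1}(x_j)}{f_j(x_j)}\le\Big(\frac ba\Big)^d .$$

**Proof.** We may assume that $X$ spans $\mathbb R^d$. Let $\mathcal C$ be the convex cone generated by $X$, and let $\mathcal K_j=\{x\in\mathcal C:f_j(x)\le1\}$. These sets are convex and bounded, and they have nonempty interior. Also $\mathcal K_n\subset(b/a)\mathcal K_0$.

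Consider the linear map
$$T_jx=x+\frac{f_{j-1}(x)-f_j(x)}{f_j(x_j)}\,x_j .$$
It maps $\mathcal C$ into $\mathcal C$ and satisfies $f_j(T_jx)=f_{j-1}(x)$. Hence $T_j\mathcal K_{j-1}\subset\mathcal K_j$. Its determinant is $f_{j-1}(x_j)/f_j(x_j)$. The product is therefore at most $\mathrm{vol}(\mathcal K_n)/\mathrm{vol}(\mathcal K_0)\le(b/a)^d$. ∎

The next lemma says that the regression adapts to small labels and that its drift bias does not grow with the number of samples.

**Lemma 2 (Layered regression).** Give a regression at most $K$ samples $(\phi_k,y_k)$ with $\|\phi_k\|\le1$ and $|y_k|\le H$. Assume that $\phi_k$ is $\mathcal F_{k-1}$-measurable and $y_k$ is $\mathcal F_k$-measurable, for a filtration $(\mathcal F_k)$.

(a) Layer $m$ admits at most $Cmd\iota$ samples.

(b) Let $w$ be $\mathcal F_0$-measurable, with $\|w\|\le H\sqrt d$ and $|\mathbb E[y_k\mid\mathcal F_{k-1}]-\phi_k^\top w|\le\zeta$ for all $k$. If $\beta\ge20$, the following holds with probability at least $1-(\log_2K+3)^2e^{-\beta/20}$. At all times, and for all queries $\phi$ with $\|\phi\|\le1$ and $|\phi^\top w|\le H$,
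$$|\text{prediction}-\phi^\top w|\le\text{width}+C\sqrt{d\iota}\,(\zeta+dH\varepsilon).$$
If every $y_k$ is $\mathcal F_{k-1}$-measurable, this holds surely with $\beta=0$.

(c) If $\bar m\ge K$, the widths at the points $\phi_k$, each taken just before its update, sum to at most
$$C(1+\beta)d\iota^2\Big(H+\sqrt{\textstyle\sum_ky_k^2}\Big).$$

For a fixed step $h$, write $p_tf=[P_{t,h}f](s_{t,h},a_{t,h})$.

**Lemma 3 (Envelope lag).** Fix $h$, a level $i$, a block $\mathcal I$ of that level, and a deterministic function $G:\mathcal S\to[0,H]$. With probability at least $1-e^{-10\iota}$, if $V_{t,h+1}\ge G$ for all $t\in\mathcal I$, then
$$\sum_{t\in\mathcal I}p_t(U^i_{t,h}-V_{t,h+1})_+\le\eta_i\sum_{t\in\mathcal I}p_t(V_{t,h+1}-G)+4N_iH+39H|\mathcal I|\,\Delta_{P,h}(\mathcal I).$$

At the finest level $\eta_L=1/H$. The lag therefore inflates the error by a factor of only $1+1/H$ per step, which avoids exponential growth in the horizon. Appendix B combines these lemmas to prove Theorem 2.

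## 7 Related Work

**Non-stationary linear MDPs.** Touati and Vincent (2020) use discounting and Zhou et al. (2022) use restarts. Both obtain $\Delta^{1/4}K^{3/4}$ from the total budget. Zhou et al. also prove a lower bound of order $\Delta^{1/3}K^{2/3}$. Wei and Luo (2021) attain $\widetilde O(d^{4/3}H^2\Delta^{1/3}K^{2/3}+d^{3/2}H^2\sqrt K)$ for a fixed initial state, without knowing $\Delta$. All three build on least-squares value iteration with stored transitions.

**Learning with little memory.** Zanette and Wainwright (2022) obtain regret $\widetilde O(d^{3/2}H^2\sqrt K)$ with storage $\widetilde O(d^3H^2)$ in stationary linear MDPs. They also freeze their targets, and they regenerate data by replaying old policies from a fixed initial distribution. Their bounds agree with our stationary leading term and our storage.

John et al. (2024) obtain regret of order $K/\sqrt M$ in the stationary case by restarting LSVI-UCB. Proposition 2 is a drift-tolerant version of that rate, and Theorem 1 identifies when it is optimal. Chen, Papadimitriou and Peng (2022) prove memory lower bounds for continual supervised learning. We know of no earlier memory–regret characterization for non-stationary linear MDPs.

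**Borrowed tools.** Layering goes back to Auer (2002). Takemura et al. (2021) and Vial et al. (2022) use it to tolerate unknown misspecification, and Zhao et al. (2023) use weighted layers to adapt to variance. Lemma 2 combines these ideas with a martingale argument of Pinelis (1994).

Value functions serve as control variates in Sidford et al. (2018) and Zhang et al. (2020). Telescoping across scales is the principle of multilevel Monte Carlo (Giles, 2008). He et al. (2023) use running minima of optimistic estimates. Our contribution to the upper bound is the randomized envelope, its analysis through Lemma 1, and its use on nested forgetting windows.

## 8 Recent Developments

Hu et al. (2026) obtain the exponent $2/3$ for drifting linear bandits with changing action sets by treating drift within a block as misspecification. We handle drift bias in the same way. Wang, Zhao and Zhou (2026) simplify the analysis of discounting and extend it to linear mixture MDPs, at the rate $\Delta^{1/4}K^{3/4}$. The kernels of those MDPs have only $d$ unknown parameters per step, so the obstruction behind Theorem 1 does not arise there.

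## 9 Conclusion

We characterized the minimax dynamic regret of non-stationary linear MDPs in terms of the number of episodes, the two variation budgets and the memory. With hidden rewards, scheduled forgetting attains the optimal rate with polylogarithmic memory. With announced rewards, improving on that rate requires about $K/\Delta_r$ bits.

**Limitations.** Our bounds are not tight in $d$, $H$ or $|\mathcal A|$. The rate $\sqrt{\Delta_rK}$ uses deterministic rewards and known budgets, and we have not obtained it when the budgets are unknown. Theorem 1 uses dimension of order $\log K$, so the dependence on $M$ may be better in a fixed dimension.

## Appendix A. Proof of Proposition 1

Both constructions are tabular, so they satisfy Assumption 1 with one-hot features.

**Transition drift.** This is the block construction of Besbes et al. (2014). The first action leads either to a state of reward $1$ or to a state of reward $0$. Put
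$$n=\min\{K,\lceil(K/\Delta_P)^{2/3}\rceil\},\qquad\gamma=\frac1{8\sqrt n}.$$
In each block of $n$ episodes, a uniformly random action reaches the rewarding state with probability $\frac12+\gamma$. The other action does so with probability $\frac12$.

The variation is zero if $n=K$, and at most $2\gamma K/n\le\Delta_P$ otherwise. Even if the outcomes of both actions were observed, the divergence between the two hypotheses within a block would be at most $5n\gamma^2=5/64$. By Pinsker's inequality, the learner picks the worse action with probability at least $0.4$ in every episode. Its regret is at least $K/(20\sqrt n)=\Omega(\sqrt K+\Delta_P^{1/3}K^{2/3})$.

**Hidden reward drift.** The bound $\Omega(\sqrt K)$ covers $\Delta_r<16$. Otherwise take $H=1$ and $q=\lceil\sqrt{K/\Delta_r}\rceil$. Form $\lfloor K/(4q^2)\rfloor\in[\Delta_r/32,\Delta_r/4]$ blocks, each made of $4q$ segments of $q$ episodes. Freeze the rewards after the last block.

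Action 1 always pays $1/2$. Within a block, action 2 pays $0$ until the start of a uniformly random segment, and pays $1$ from then on. The variation is at most $2$ per block.

Condition on the learner's random seed and on the history before a block. Consider the episodes in which it would play action 2 if that action always paid $0$. There are two cases.

- At least $q$ of the first $2q$ segments contain such an episode. With probability $1/2$ the change comes after these segments, and the learner loses at least $q/2$.
- At least $q$ of them contain no such episode. With probability at least $1/4$ the change starts one of these segments, and the learner loses $q/2$ during it.

Each block thus costs at least $q/8$ in expectation. The total is at least $\sqrt{\Delta_rK}/256$. ∎

## Appendix B. Regret Analysis of OPT-NEST

We use $O(HK\iota)$ events, each failing with probability at most $e^{-10\iota}$. Their intersection has probability at least $1-\delta$, and we work on it. For a fixed step $h$, conditional expectations in episode $t$ are taken given everything up to and including $(s_{t,h},a_{t,h})$.

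For a block $\mathcal I$ of any level, let $\mathcal I_0$ be the level-$0$ block containing it. With a sufficiently large constant $C_1$, define
$$\mathrm{bias}_h(\mathcal I)=C_1\iota^{3/2}\sqrt d\,\big(\Delta_{r,h}(\mathcal I)+H\Delta_{P,h}(\mathcal I_0)+dH\varepsilon\big),\qquad\mathrm{bias}(\mathcal I)=\sum_h\mathrm{bias}_h(\mathcal I).$$
These quantities are deterministic and increase with $\mathcal I$. By the choice of $\varepsilon$,
$$\sum_{\mathcal I\text{ of level }i}|\mathcal I|\,\mathrm{bias}(\mathcal I)\le\Gamma_i:=C_1\iota^{3/2}\big(\sqrt d\,W_i\Delta_r+\sqrt d\,HW_P\Delta_P+1\big).\tag{2}$$

### B.1 Single-Step Error

Let $B_{t,h}$ be the sum of the $L+2$ widths in $Q_{t,h}$. We claim that for $t$ in a level-$L$ block $\mathcal I$, at every state and action,
$$-\mathrm{bias}_h(\mathcal I)\le Q_{t,h}-r_{t,h}-P_{t,h}U^L_{t,h}\le2B_{t,h}+\mathrm{bias}_h(\mathcal I).\tag{3}$$

For every triple $(\tau,h,i)$, consider a regression started in episode $\tau$ with the fixed target $D=D^i_{\tau,h}$ and run to the end of the level-$0$ block. Every actual run of $R^i_h$ is an initial part of one of these. Apply Lemma 2(b) with $w=\int D\,d\mu_{\tau,h}$ and $\zeta=H\Delta_{P,h}(\mathcal I_0)$. Replacing $P_{\tau,h}D$ by $P_{t,h}D$ costs another $\zeta$.

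For $R^{\rm rew}_h$, apply the noiseless case of the lemma with $w=\theta_{\min\mathcal I,h}$ and $\zeta=\Delta_{r,h}(\mathcal I)$. Summing the $L+2=O(\iota)$ bounds proves (3).

### B.2 Optimism

**Lemma 4.** For every block $\mathcal I$ of any level, all $t,\tau\in\mathcal I$ and all $h$,
$$\|V^\star_{t,h}-V^\star_{\tau,h}\|_\infty\le\mathrm{bias}(\mathcal I)\qquad\text{and}\qquad V_{t,h}\ge V^\star_{\tau,h}-3\,\mathrm{bias}(\mathcal I).$$

**Proof.** The Bellman equations give
$$\|V^\star_{t,h}-V^\star_{\tau,h}\|_\infty\le\Delta_{r,h}(\mathcal I)+H\Delta_{P,h}(\mathcal I)+\|V^\star_{t,h+1}-V^\star_{\tau,h+1}\|_\infty ,$$
which proves the first claim.

Next let $\mathcal I'\subset\mathcal I$ be a level-$L$ block with first episode $t_0$. We show by backward induction on $h$ that
$$V_{t,h}\ge V^\star_{t_0,h}-2\sum_{h'\ge h}\mathrm{bias}_{h'}(\mathcal I')\qquad\text{for all }t\in\mathcal I'.$$
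This holds at $H+1$. Suppose it holds at $h+1$. The envelope $U^L_{t,h}$ obeys the same lower bound as $V_{t,h+1}$, since it is a minimum of $H$ and of snapshots taken in $\mathcal I'$.

Now use the left inequality of (3), which costs $\mathrm{bias}_h(\mathcal I')$. Replacing $(r_{t,h},P_{t,h})$ by $(r_{t_0,h},P_{t_0,h})$ costs at most that much again. Maximizing over actions and clipping preserve the bound, which completes the induction. Applying the first claim to $t_0$ and $\tau$ gives the second. ∎

### B.3 Lags and Widths

Fix $h$, and abbreviate $V_t=V_{t,h+1}$, $U^i_t=U^i_{t,h}$ and $D^i_t=D^i_{t,h}$. Define
$$E_h=\sum_t\big(V_{t,h}-V^{\pi_t}_{t,h}\big)_+(s_{t,h}),\qquad\bar E=\sum_tp_t\big(V_t-V^{\pi_t}_{t,h+1}\big)_+,\qquad n_i=\frac{N_iK}{W_i}.$$
Azuma's inequality gives
$$\bar E\le E_{h+1}+\widetilde O(H\sqrt K).\tag{4}$$

**Lags.** For a block $\mathcal I$ of level $i$, take the deterministic function
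$$G_{\mathcal I}=\big(V^\star_{\min\mathcal I,h+1}-3\,\mathrm{bias}(\mathcal I)\big)_+ .$$
For $t\in\mathcal I$, Lemma 4 gives $V_t\ge G_{\mathcal I}\ge V^\star_{t,h+1}-4\,\mathrm{bias}(\mathcal I)$. Since $V^\star\ge V^{\pi_t}$, inequality (2) yields
$$\sum_{\mathcal I}\sum_{t\in\mathcal I}p_t(V_t-G_{\mathcal I})\le\bar E+4\Gamma_i .$$
Level $i$ has at most $2K/W_i$ blocks. Lemma 3 therefore gives
$$\sum_tp_t(U^i_t-V_t)_+\le\eta_i(\bar E+4\Gamma_i)+8Hn_i+39HW_i\Delta_{P,h}([K]).\tag{5}$$

**Size of the labels.** We also have $U^i_t\ge G_{\mathcal I}$, so $|U^i_t-V_t|\le(U^i_t-V_t)_++(V_t-G_{\mathcal I})$. Hence
$$\sum_tp_t|U^i_t-V_t|\lesssim\bar E+\Gamma_i+Hn_i .$$
For $i\ge1$ we have $\Gamma_{i-1}\le2\Gamma_i$ and $n_{i-1}\le n_i$. By the triangle inequality, $\sum_tp_t|D^i_t|$ obeys the same bound. Since $|D^i_t|\le H$, Lemma 5 gives
$$Y_i:=\sum_tD^i_t(s_{t,h+1})^2\lesssim H(\bar E+\Gamma_i)+H^2n_i\qquad(i\ge1).\tag{6}$$
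For $i=0$ we use only $Y_0\le H^2K$.

**Widths.** The regression $R^i_h$ is emptied only at the start of a level-$i$ block or after a snapshot at level $i$ or $i-1$. It therefore has $\widetilde O(n_i)$ runs. By Lemma 2(c) and Cauchy–Schwarz, its widths along the trajectories sum to
$$\widetilde O\big(dHn_i+d\sqrt{n_iY_i}\big).\tag{7}$$

For $i=0$ we have $n_0\lesssim dK/W_P$, so (7) is $\widetilde O(dHn_L+d^{3/2}HK/\sqrt{W_P})$.

For $i\ge1$, note that $N_i\le N_L$ and $\Gamma_i/W_i\le\Gamma_L/W_L$. Thus $n_i(\bar E+\Gamma_i)\le n_L(\bar E+\Gamma_L)$, and by (6) the bound (7) is
$$\widetilde O\Big(dHn_L+d\sqrt{Hn_L(\bar E+\Gamma_L)}\Big).$$

The reward regression has nonzero width only at points admitted by its first layer. By Lemma 2(a), it contributes $\widetilde O(dHK/W_r)$.

Sum over the levels, apply the arithmetic–geometric mean inequality to the square root, and use $n_L\lesssim dHK/W_r$. This gives
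$$2\sum_tB_{t,h}(s_{t,h},a_{t,h})\le\frac{\bar E+\Gamma_L}H+\widetilde O(\Psi),\qquad\Psi:=\frac{d^3H^3K}{W_r}+\frac{d^{3/2}HK}{\sqrt{W_P}} .\tag{8}$$

### B.4 Final Regret Analysis

Because $\pi_t$ is greedy and its value is nonnegative,
$$\big(V_{t,h}-V^{\pi_t}_{t,h}\big)_+(s_{t,h})\le\big(Q_{t,h}-Q^{\pi_t}_{t,h}\big)_+(s_{t,h},a_{t,h}).$$
The right inequality of (3) then gives
$$E_h\le\bar E+\sum_tp_t(U^L_t-V_t)_++2\sum_tB_{t,h}(s_{t,h},a_{t,h})+\sum_{\mathcal I\text{ of level }L}|\mathcal I|\,\mathrm{bias}_h(\mathcal I).$$
Insert (5) with $\eta_L=1/H$, then (8) and (4). Both $Hn_L$ and $H\sqrt K$ are $\widetilde O(\Psi)$, so
$$E_h\le\Big(1+\frac2H\Big)E_{h+1}+\frac{5\Gamma_L}H+39HW_r\Delta_{P,h}([K])+\sum_{\mathcal I\text{ of level }L}|\mathcal I|\,\mathrm{bias}_h(\mathcal I)+\widetilde O(\Psi).$$

We have $E_{H+1}=0$ and $(1+2/H)^H\le e^2$. Unrolling the recursion and using (2) gives $E_1\lesssim\Gamma_L+H\Psi$. Finally, Lemma 4 with $\tau=t$ gives $\mathrm{Regret}(K)\le E_1+3\Gamma_L$. This proves Theorem 2. ∎

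## Appendix C. Missing Proofs

### C.1 Proof of Lemma 2

Let $x_k$ and $y_k$ denote the rounded inputs. Rounding does not increase norms, and it changes $\phi^\top w$ by at most $dH\varepsilon$. Fix a layer $m$ and drop it from the notation. Put $c_k=0$ for the samples it does not admit.

**(a)** An admitted sample has $c_k\|x_k\|^2_{\Lambda^{-1}}>1/(2m)$, so it multiplies $\det\Lambda$ by more than $1+1/(2m)$. In total the determinant grows by a factor of at most $(1+K/\varepsilon^2)^d$. This proves (a).

**(b)** Write $y_k=x_k^\top w+e_k+\xi_k$, where $\xi_k=y_k-\mathbb E[y_k\mid\mathcal F_{k-1}]$ and $|e_k|\le\zeta+2dH\varepsilon$. With $S=\sum_kc_kx_k\xi_k$,
$$x^\top\Lambda^{-1}b-x^\top w=-\varepsilon^2x^\top\Lambda^{-1}w+\sum_kc_ke_k\,x^\top\Lambda^{-1}x_k+x^\top\Lambda^{-1}S .$$

Suppose that the layer knows $x$. The first term is at most $\varepsilon\|w\|$ in absolute value. By Cauchy–Schwarz and (a), the second is at most
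$$\max_k|e_k|\,\Big(\sum_kc_k\Big)^{1/2}\|x\|_{\Lambda^{-1}}\le C\sqrt{d\iota}\,\max_k|e_k| .$$
The third term vanishes in the noiseless case. In general it is at most the width, provided that
$$\sqrt m\,\|S\|_{\Lambda^{-1}}\le\beta(H+\sqrt Z).\tag{9}$$

To prove (9), let $F(v)=\cosh\|v\|$. Its Hessian has eigenvalues $\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, both at most $F(v)$. For a centered random vector $X$ with $\|X\|\le1$, Taylor's formula and $\cosh(s+1)\le e\cosh s$ give
$$\mathbb EF(v+X)\le F(v)\big(1+2\,\mathbb E\|X\|^2\big).$$

Let $\Lambda_k,S_k,Z_k$ be the values after sample $k$. Let $v_k$ be the sum of $\mathbb E[y_j^2\mid\mathcal F_{j-1}]$ over admitted $j\le k$. The matrix $\Lambda_k\succeq\Lambda_{k-1}$ is $\mathcal F_{k-1}$-measurable, and
$$\sqrt m\,\|c_kx_k\xi_k\|_{\Lambda_k^{-1}}\le|\xi_k|\le2H .$$
For $0<\gamma\le1/(2H)$, the process
$$\cosh\big(\gamma\sqrt m\,\|S_k\|_{\Lambda_k^{-1}}\big)\exp(-2\gamma^2v_k)$$
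is therefore a supermartingale starting at one. Put $\ell=\beta/20\ge1$. By Ville's inequality, with probability at least $1-e^{-\ell}$,
$$\sqrt m\,\|S_k\|_{\Lambda_k^{-1}}\le2\gamma v_k+2\ell/\gamma\qquad\text{for all }k .$$

Take a union bound over $\gamma=2^{-j}/H$ for $1\le j\le\lceil\log_2K\rceil+1$. Since $v_k\le H^2K$, one of these values lies in $[\gamma^\star/2,\gamma^\star]$, where $\gamma^\star=\min\{1/(2H),\sqrt{\ell/v_k}\}$. It yields the bound $6\sqrt{\ell v_k}+8H\ell$.

Lemma 5 gives $v_k\le2Z_k+2H^2\ell$ for all $k$, except with probability $e^{-\ell}$. Together these bounds imply (9). A union bound over the layers completes (b). If no layer knows the query, the claim follows from $|\phi^\top w|\le H$.

**(c)** A point known to no layer is admitted by layer $1$, so such points contribute at most $Cd\iota H$. A point answered by layer $m<\bar m$ is admitted by layer $2m$, so there are at most $Cmd\iota$ of them. Layer $\bar m$ answers at most $K\le\bar m$ points. Each answer of layer $m$ has width at most $\beta(H+\sqrt{\sum_ky_k^2})/m$. Summing over the $O(\iota)$ layers proves (c). ∎

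### C.2 Proof of Lemma 3

Write $U_t=U^i_{t,h}$, $V_t=V_{t,h+1}$, $N=N_i$, $\eta=\eta_i$ and $z_t=(s_{t,h},a_{t,h})$. Let $\bar P$ be the step-$h$ kernel of the first episode of $\mathcal I$. Call episode $t$ *useful* if
$$\big[\bar P(U_t-V_t)_+\big](z_t)>\frac\eta{38}\Big(\big[\bar P(V_t-G)\big](z_t)+\frac1K\Big).$$
Whether $t$ is useful is determined before $s_{t,h+1}$ is drawn.

**There are few useful snapshots.** Suppose that $V_t\ge G$ throughout the block. For each successive envelope $U$, consider the function $f=\bar P(U-G+1/K)$. These functions are linear in $\phi$, decrease pointwise, and take values in $[1/K,2H]$.

A snapshot in episode $t$ lowers $f(z_t)$ by exactly $[\bar P(U_t-V_t)_+](z_t)$. The new value is at most $[\bar P(V_t-G)](z_t)+1/K$. If $t$ is useful, the ratio of the old value to the new one exceeds $1+\eta/38$. By Lemma 1, the number of snapshots in useful episodes is at most
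$$\frac{d\log(2HK)}{\log(1+\eta/38)}\le N':=\frac{76\,d\iota}\eta .$$

**Most of the lag comes from the other episodes.** Put $\ell=20\iota$, so that $N\ge12(N'+\ell)$. Let $\lambda_t=p_t(U_t-V_t)_+$. Let $A_j$ be the sum of $\lambda_t$ over the episodes of stage $j$, and let $A'_j$ be the sum over its useful episodes.

In stage $j\le\lceil\log_2K\rceil$, the conditional probability of a snapshot is $\lambda_t/(2^jH)$. Apply Lemma 5 to the indicators of all snapshots in stage $j$, and separately to those of the useful ones. Outside an event of probability $e^{-10\iota}$, for all such $j$,
$$\frac{A_j}{2^jH}\le2N+2\ell\le3N,\qquad\frac{A'_j}{2^jH}\le2N'+2\ell\le\frac N6 .$$
On the same event, every completed stage satisfies
$$\frac{A_j}{2^jH}\ge\frac{N-\ell}2\ge\frac N3 .$$
Since $A_j\le KH$, stage $\lceil\log_2K\rceil$ is never completed. The cap in line 5 is therefore never reached.

A completed stage has $A_j\le2(A_j-A'_j)$. The final, incomplete stage has $A_j\le3NH$ if $j=0$, and $A_j\le18A_{j-1}$ otherwise. Consequently
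$$\sum_{t\in\mathcal I}\lambda_t\le3NH+38\sum_{t\text{ not useful}}\lambda_t .$$

Put $\zeta=\Delta_{P,h}(\mathcal I)$. For an episode that is not useful, passing between $\bar P$ and $P_{t,h}$ gives
$$\lambda_t\le H\zeta+\frac\eta{38}\Big(p_t(V_t-G)+H\zeta+\frac1K\Big).$$
Summing over $t$ proves the lemma. ∎

### C.3 Proof of Proposition 2

**The learner.** Restart every $W=\min\{K,\lceil(K/\Delta_P)^{2/3}\rceil\}$ episodes. For each $h$, run the admission rule of a regression with top layer $\bar m$. This rule does not depend on the labels. For every admitted sample, store $x$, $c$ and the rounded features $(\phi(s',a))_{a\in\mathcal A}$ of its successor state $s'$. By Lemma 2(a), this takes $\widetilde O(d^2H|\mathcal A|\bar m)$ bits.

In episode $t$, for $h=H,\dots,1$, recompute $b_m$ and $Z_m$ with the labels $V_{t,h+1}(s')$. Let $Q_{t,h}$ be the sum of the prediction, the width $B_{t,h}$, and the reward computed from the rounded $\phi$ and $\theta_{t,h}$. Let $V_{t,h}$ be its clipped maximum, and act greedily. The function $V_{t,h}$ depends on a state only through its rounded features, so the stored data suffice.

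**Confidence.** Each $V_{t,h}$ is specified by the rounded $\theta_{t,h}$ and the triples $(\Lambda_m,b_m,Z_m)$. It therefore belongs to a fixed finite class $\mathcal V$ with $\log|\mathcal V|=O(d^2\iota^2)$.

Take $\beta=Cd^2\iota^2$ and apply Lemma 2(b) to every step, every block and every fixed target in $\mathcal V$. With probability at least $1-\delta/2$, for $t$ in a block $\mathcal I$,
$$-\rho_h(\mathcal I)\le Q_{t,h}-r_{t,h}-P_{t,h}V_{t,h+1}\le2B_{t,h}+\rho_h(\mathcal I),$$
where $\rho_h(\mathcal I)=C\sqrt{d\iota}\,(H\Delta_{P,h}(\mathcal I)+dH\varepsilon)$.

Backward induction on the left inequality gives $V_{t,1}\ge V^\star_{t,1}-\sum_h\rho_h(\mathcal I)$. Unrolling the right inequality along the trajectories and applying Azuma's inequality gives
$$\mathrm{Regret}(K)\lesssim\sum_{t,h}B_{t,h}(s_{t,h},a_{t,h})+\sqrt d\,HW\Delta_P+H^2\sqrt K .$$

**Widths.** By Lemma 2(a), $Z_m\lesssim H^2dm$, so layer $m$ has width $\widetilde O(d^{5/2}H/\sqrt m)$. At one step of one block, a layer $m<\bar m$ answers at most $\min\{W,Cmd\iota\}\lesssim\sqrt{Wdm}$ visited points. The top layer answers at most $W$ points, and $\widetilde O(d)$ points are known to no layer.

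The widths at that step of that block thus sum to $\widetilde O(d^3H(\sqrt W+W/\sqrt{\bar m}))$. Summing over $H$ steps and at most $2K/W$ blocks proves the claim. ∎

### C.4 Proof of Corollary 2

We use the main theorem of Wei and Luo (2021) in the following form. Let the return $R_t\in[0,1]$ of a policy $\pi$ have mean $f_t(\pi)$, and let $f^\star_t=\max_\pi f_t(\pi)$. Let $\Delta(t)\ge\max_\pi|f_t(\pi)-f_{t+1}(\pi)|$, and put $\Delta_{[1,t]}=\sum_{\tau<t}\Delta(\tau)$. Suppose that a base algorithm outputs $\tilde f_t\in[0,1]$ before each round and that, for each $t$, with probability at least $1-\delta/K$,
$$\tilde f_t\ge\min_{\tau\le t}f^\star_\tau-\Delta_{[1,t]},\qquad\sum_{\tau\le t}(\tilde f_\tau-R_\tau)\le c_1\sqrt t+c_2+t\Delta_{[1,t]},\tag{10}$$
where $c_1\ge1$ and $c_2>0$. Then MASTER guarantees with high probability
$$\sum_t(f^\star_t-R_t)\lesssim\big(c_1^{2/3}+c_2c_1^{-4/3}\big)\Delta_{[1,K]}^{1/3}K^{2/3}+(c_1+c_2/c_1)\sqrt K .$$

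As the base algorithm, take OPT-NEST with the single level $0$, with $\eta_0=1/H$, confidence $\delta/K$ and no block restarts. Fix $t$ and apply Appendix B to the single block $[t]$.

At each step the transition regression has $\widetilde O(dH)$ runs, and $Y_0\le H^2t$. By (7), its widths sum to $\widetilde O(d^2H^2+(dH)^{3/2}\sqrt t)$. Using this in place of (8), the recursion of B.4 gives
$$\sum_{\tau\le t}\big(V_{\tau,1}-V^{\pi_\tau}_{\tau,1}\big)(s_1)\lesssim d^{3/2}H^{5/2}\sqrt t+d^2H^3+t\,\mathrm{bias}([t]).$$
Lemma 4 gives $V_{t,1}\ge V^\star_{t,1}-3\,\mathrm{bias}([t])$.

Let $\rho=C_1\iota^{3/2}d^{3/2}H^2\varepsilon\lesssim1/K$ be the rounding part of the bias. Divide returns by $H$ and output
$$\tilde f_t=\min\big\{1,\ (V_{t,1}(s_1)+3\rho)/H\big\}.$$
Let $\Delta(t)$ be the reward variation plus the kernel variation between episodes $t$ and $t+1$, multiplied by a sufficiently large factor $\widetilde O(\sqrt d)$. By Azuma's inequality, (10) holds with $c_1=\widetilde O((dH)^{3/2})$ and $c_2=\widetilde O(d^2H^2)$. Multiplying MASTER's bound by $H$ and applying Azuma's inequality once more gives the stated regret.

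At any time MASTER keeps at most one base instance for each of $O(\log K)$ dyadic durations, together with $O(\log K)$ running statistics. Its random schedule can be drawn online. This gives the storage bound. ∎

## Appendix D. Technical Lemma

**Lemma 5.** Let $u_k\in[0,1]$ be adapted to $(\mathcal F_k)$, and let $\bar u_k=\mathbb E[u_k\mid\mathcal F_{k-1}]$. For $\ell>0$, each of the following inequalities holds simultaneously for all $n$ with probability at least $1-e^{-\ell}$:
$$\sum_{k\le n}u_k\le2\sum_{k\le n}\bar u_k+\ell,\qquad\qquad\sum_{k\le n}\bar u_k\le2\sum_{k\le n}u_k+2\ell .$$

**Proof.** On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp\sum_{k\le n}(u_k-2\bar u_k)$ and $\exp\sum_{k\le n}(\bar u_k/2-u_k)$ are nonnegative supermartingales starting at one. Ville's inequality gives both claims. ∎
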